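# Data Augmentation from Two Random Transformations at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse data augmentation replaces an average over a symmetry group by an average over a few sampled transformations. For continuous groups such as $SO(3)$, we ask what two samples can achieve when they may be composed. We prove that, for every compact connected semisimple Lie group and Haar-almost every pair of its elements, the products of $\mathcal O(\log(1/\epsilon))$ factors form an $\epsilon$-net. This matches the counting lower bound and uses no inverses. In the language of quantum computing, almost every gate set is efficiently universal. To our knowledge, the optimal rate was known only for special generators, such as those with algebraic entries, and the best bound for a typical pair was $\mathcal O(\log^{1.441}(1/\epsilon))$. As a consequence, gradient descent reaches an $\epsilon$-stationary point of the fully augmented objective with two group-oracle calls and compositions of logarithmic depth. The main tool is a projection theorem for families of polynomials, with an exponent that does not depend on their degree.

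## 1 Introduction

Let a compact group $G$ act on a data domain $\mathcal X$, and let $x_1,\dots,x_n\in\mathcal X$ be training samples with losses $\ell_i$. Full data augmentation minimizes the Haar average
$$
\mathcal R_n^G(\theta):=\int_G r_g(\theta)\,dg,\qquad r_g(\theta):=\frac1n\sum_{i=1}^n\ell_i(g\cdot x_i;\theta).
$$
For point clouds and molecules, $G$ is typically a rotation group, and the integral must be replaced by a finite sum.

**Independent samples.** Tahmasebi and Weber (2026b) treat transformations as a costly resource, supplied by an oracle that returns random group elements. For finite $G$, they show that $\mathcal O(\log|G|/\epsilon^2)$ samples, drawn once and reused, suffice to find an $\epsilon$-stationary point of $\mathcal R_n^G$. This bound does not cover continuous groups, and it grows with the accuracy.

**Composed samples.** A learner who can apply two transformations can also apply them in succession. Two random elements of a compact connected Lie group generate a dense semigroup, so two oracle calls are enough in principle. The cost is then the *depth*, meaning the number of factors in each product. There are fewer than $2^{k+1}$ products of depth at most $k$, so approximating the group to accuracy $\epsilon$ requires depth $\Omega(\log(1/\epsilon))$.

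> *Do two random transformations approximate the whole group to accuracy $\epsilon$ at depth $\mathcal O(\log(1/\epsilon))$?*

For $SU(N)$, this is the generic case of the efficient universality problem of Harrow, Recht and Chuang (2002). Known positive answers rest on arithmetic properties of the generators, which random elements lack.

**Table 1.** Cost of accuracy $\epsilon$ for a fixed compact simple Lie group.

| Method | Transformations | Oracle calls | Depth |
|---|---|---|---|
| Streaming group-SGD | Fresh samples | $\mathcal O(1/\epsilon^4)$ | $1$ |
| Spectral gap | Algebraic entries (a null set) | Not applicable | $\mathcal O(\log(1/\epsilon))$ |
| Kuperberg (2023) | Any dense pair, with inverses | $2$ | $\mathcal O(\log^{1.441}(1/\epsilon))$ |
| This paper | Almost every pair, no inverses | $2$ | $\Theta(\log(1/\epsilon))$ |

**Main result.** The answer is yes for every compact connected semisimple Lie group. This includes $SO(N)$ for $N\ge3$ and $SU(N)$ for $N\ge2$. For every other compact connected Lie group, the answer is no.

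### 1.1 Contributions

- We prove that almost every pair covers the group at logarithmic depth, with a leading constant that depends only on the group (Theorem 3.2).
- We prove that $N$ separated polynomials take nearly $N$ separated values at most points. The separation is $N^{-C}$ times a factor depending mainly on the degree, where $C$ is absolute. No transversality is assumed (Theorem 3.3).
- We deduce a uniform approximation of the fully augmented gradient. Its number of oracle calls is optimal, and its depth and size are optimal up to constants (Theorem 3.5 and Proposition 3.6).

### 1.2 Related Work

Sparse group averaging goes back to Alon and Roichman (1994). Its use in learning was developed by Tahmasebi and Weber (2026a,b) and by Tahmasebi, Weber and Jegelka (2026). The last of these papers also treats infinite groups acting on finite-dimensional function spaces. We take the oracle model, and the passage from uniform gradient approximation to stationarity, from Tahmasebi and Weber (2026b).

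The Solovay–Kitaev theorem gives polylogarithmic depth for every dense generating set closed under inverses (Dawson and Nielsen, 2006). Kuperberg (2023) lowered its exponent to any number above $1.44042\ldots$ Polylogarithmic bounds without inverses follow from Varjú (2013) and from Bouland and Giurgica-Tiron (2021).

Logarithmic depth follows from a spectral gap (Harrow, Recht and Chuang, 2002). A gap is known for the rotations of Lubotzky, Phillips and Sarnak (1986), and more generally for dense generators with algebraic entries (Bourgain and Gamburd, 2008; Benoist and de Saxcé, 2016). Whether random generators have one is a well-known question; see Gamburd, Jakobson and Sarnak (1999). Our proof does not pass through a spectral gap.

### 1.3 Notation

Unless stated otherwise, $G$ is a compact connected semisimple Lie group of dimension $d$. It has Lie algebra $\mathfrak g$, Haar probability measure $dg$, and a bi-invariant Riemannian distance $\operatorname{dist}$. A *$\rho$-net* is a set within distance $\rho$ of every point of $G$. We write $\mathcal N(A,\rho)$ for the least number of balls of radius $\rho$ that cover $A$.

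For an irreducible unitary representation $\pi$, let $d_\pi$ be its dimension and $|\pi|^2$ its Laplace eigenvalue. For a measure $\mu$, put $\pi(\mu)=\int\pi\,d\mu$. Constants $c,C>0$ depend at most on $G$ and may change from line to line.

## 2 Problem Statement

Each call to the *group-sampling oracle* returns an independent Haar element of $G$. Given two such elements $g_1,g_2$, let $\mathcal W_k$ be the set of products of at most $k$ factors, each equal to $g_1$ or $g_2$. We call these products *words*. The *covering depth* is
$$
k(\rho):=\min\{k:\mathcal W_k\text{ is a }\rho\text{-net}\}.
$$
A finitely supported probability measure $\mu$ on words defines the objective
$$
\mathcal R_n^\mu(\theta):=\sum_g\mu(g)\,r_g(\theta),
$$
where $\theta$ ranges over a Euclidean space. We seek a measure of small depth for which $\nabla\mathcal R_n^\mu$ is uniformly close to $\nabla\mathcal R_n^G$.

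## 3 Main Results

**Algorithm 1: Two-sample gradient descent.** The inputs are a radius $\rho\le1$, a point $\theta_0$, a step size $1/L$, and a number of iterations $T$.

1. Query the oracle twice to obtain $g_1,g_2$.
2. Choose a maximal $\rho/2$-separated subset $S$ of $\mathcal W_{k(\rho/2)}$.
3. For $g\in S$, let $\mu(g)$ be the Haar measure of its Voronoi cell.
4. Run $\theta_{t+1}=\theta_t-L^{-1}\nabla\mathcal R_n^\mu(\theta_t)$ for $0\le t<T$.
5. Return the iterate $\widehat\theta$ that minimizes $\|\nabla\mathcal R_n^\mu(\theta_t)\|$.

Steps 2 and 3 use the geometry of $G$. The only transformations ever applied to the data are $g_1$ and $g_2$.

### 3.1 Structural assumptions

The following assumption is needed only for the optimization guarantee.

**Assumption 3.1.** The function $r_g(\theta)$ is jointly continuous, and it is $L$-smooth in $\theta$. For all $g,h\in G$ and all $\theta$,
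$$
r_g(\theta_0)-\inf r_g\le\Delta,\qquad \|\nabla r_g(\theta)-\nabla r_h(\theta)\|\le B\operatorname{dist}(g,h).
$$

### 3.2 Approximation of group averaging

**Theorem 3.2 (Logarithmic depth).** *Let $G$ be a compact connected semisimple Lie group. There is a constant $C_G$ such that, for Haar-almost every $(g_1,g_2)\in G^2$, there is $k_0<\infty$ with*
$$
k(\rho)\le C_G\log(1/\rho)+k_0\qquad\text{for all }0<\rho\le1.
$$

The main new ingredient concerns polynomials only.

**Theorem 3.3 (Projection theorem).** *There are absolute constants $C,R_0$ with the following property. Let $\mathcal P$ be a set of $N$ real polynomials of degree at most $s$, where $s\ge2$. Let $R\ge\max\{R_0,s,\log N\}$, and suppose that*
$$
1\le\max_{[0,1]}|p-q|\le e^R\qquad\text{for all distinct }p,q\in\mathcal P.
$$
*Then, for all $x\in[0,1]$ outside a set of measure at most $R^{-5}$, the set $\{p(x):p\in\mathcal P\}$ contains at least $NR^{-21}$ points with pairwise distances at least*
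$$
N^{-C}\exp(-Cs^{3/2}\log R).
$$

A union bound over pairs gives only separation $N^{-Cs}$. Removing the degree from this exponent is what makes logarithmic depth possible.

Theorem 3.2 also gives a spectral approximation by a sparse, unweighted set.

**Proposition 3.4 (Spectral approximation).** *Let $\Lambda\ge2$ and $\epsilon,\delta\in(0,1)$, and construct $\mu$ with $\rho=\epsilon/(2\Lambda)$. Draw $h_1,\dots,h_m$ independently from $\mu$, where $m\ge C\epsilon^{-2}\log(\Lambda/\delta)$. These words have depth at most $C_G\log(4\Lambda/\epsilon)+k_0$. With probability at least $1-\delta$,*
$$
\max_{0<|\pi|\le\Lambda}\Big\|\frac1m\sum_{j=1}^m\pi(h_j)\Big\|_{\rm op}\le\epsilon.
$$

### 3.3 Convergence of two-sample GD

**Theorem 3.5 (Convergence).** *Suppose Assumption 3.1 holds and $0<\epsilon\le B$. Run Algorithm 1 with $\rho=\epsilon/(2B)$ and $T\ge8L\Delta/\epsilon^2$. Almost surely,*
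$$
\sup_\theta\|\nabla\mathcal R_n^\mu(\theta)-\nabla\mathcal R_n^G(\theta)\|\le\epsilon/2,\qquad\|\nabla\mathcal R_n^G(\widehat\theta)\|\le\epsilon.
$$
*The algorithm uses at most $C(B/\epsilon)^d$ words, each of depth at most $C_G\log(4B/\epsilon)+k_0$.*

**Proposition 3.6 (Optimality).**

1. *Suppose a finitely supported $\mu$ has uniform gradient error at most $\epsilon$ for every problem satisfying Assumption 3.1 with constant $B$. Then its support has at least $c(B/\epsilon)^d$ elements. If these are words in two elements, some have depth at least $d\log_2(B/\epsilon)-C$. If $\epsilon<cB$, they cannot all be powers of one element.*
2. *If a compact connected Lie group is not semisimple, then every pair has $k(\rho)\ge c\rho^{-1/2}$ for small $\rho$.*

## 4 Proof Sketch

The central step is to find $e^{ck}$ words of depth $k$ that are $e^{-Ck}$-separated. Once this holds at all scales, a known product theorem and Fourier analysis give a net.

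The distance between two words is controlled by a polynomial of degree $\mathcal O(k)$ in the generators. Such a polynomial can be smaller than $e^{-Ck}$ on a set of constant measure. A union bound over exponentially many pairs therefore gives only separation $e^{-Ck^2}$, as in Kaloshin and Rodnianski (2001).

We use this weak bound only for short *blocks* of depth about $t=\sqrt k$, built from $g_1g_2$ and $g_2g_1$. If $z$ commutes with $g_1g_2$, the substitution
$$
(g_1,g_2)\longmapsto(z^{-1}g_1,\;g_2z)
$$
fixes every block. We now join $t$ blocks using single copies of $g_2$. This gives $e^{ck}$ words of depth $\mathcal O(k)$ whose degree in $z$ is only $\mathcal O(\sqrt k)$. Theorem 3.3 separates them at scale $\exp(-Ck-Ck^{3/4}\log k)$ for most $z$, as required.

To prove Theorem 3.3, we note that two polynomials can be very close on a large set only if they are nearly tangent to high order. We choose one algebraic differential equation satisfied by the whole family. The difference of two nearby solutions almost solves the linearized equation. Where that equation has slowly varying coefficients, the difference cannot vanish to high order. We apply this observation to small random subfamilies and then induct on the precision.

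## 5 Conclusion

Two random elements of a compact connected semisimple Lie group approximate it at the optimal depth, up to a constant factor. Two oracle calls therefore support data augmentation at every accuracy.

We do not prove a spectral gap for random pairs, or logarithmic depth for every dense pair. The additive constant $k_0$ is not quantified. The proof also gives no fast way to find a word near a given target: exhaustive search examines $\operatorname{poly}(1/\rho)$ words.

## Appendix A. Additional Related Work

**Tangencies and projections.** The idea of counting tangencies with a polynomial that vanishes on the jets of a family of curves is due to Ellenberg, Solymosi and Zahl (2016) and Zahl (2020). Zahl (2023) bounds approximate tangencies of a fixed order. For fixed degree, Theorem 3.3 is a restricted projection estimate for the moment curve, for which Gan, Guo and Wang (2024) obtain the sharp exponent. Our exponent is not sharp, but it is uniform as the degree and the order of tangency grow.

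**Tools from groups.** The substitution in Section 4 is a twist in the sense of Goldman (1986). The estimate for blocks is in the spirit of Kaloshin and Rodnianski (2001). Section B.5 follows Bourgain and Gamburd (2008) in combining a product theorem with the multiplicity argument of Sarnak and Xue (1991).

## Appendix B. Proofs and Technical Background

Letters introduced within a proof are local to it. In Sections B.1–B.3, constants are absolute and $s\ge2$.

### B.1 Polynomial preliminaries

For a polynomial $f$ of degree at most $s$, define
$$
\|f\|_{x,\sigma}:=\max_{0\le k\le s}e^{-k\sigma}|f^{(k)}(x)|.
$$
Taylor's formula gives, for complex $z$,
$$
\|f\|_{z,\sigma}\le e\,\|f\|_{x,\sigma}\qquad\text{if }|z-x|\le e^{-\sigma}.\tag{B.1}
$$
Let $\|P\|_2$ be the Euclidean norm of the coefficients of $P$. The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(P)\le\|P\|_2\le2^{\deg P}\mathsf M(P)$. Hence
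$$
\|PQ\|_2\ge2^{-\deg P-\deg Q}\|P\|_2\|Q\|_2.\tag{B.2}
$$

**Lemma B.1 (Slow variation).** *Let $A$ be a polynomial of degree at most $n$ with values in a finite-dimensional complex Hilbert space, and let $K>0$. For all real $x$ outside a set of measure at most $4n^2/K$,*
$$
\|A^{(i)}(x)\|\le K^i\|A(x)\|\qquad\text{for every }i\ge0.
$$

*Proof.* For a nonzero scalar polynomial, the product rule gives the inequalities whenever $x$ is at distance at least $n/K$ from every root. The exceptional set then has measure at most $2n^2/K$.

In general, let $\phi$ be a standard complex Gaussian linear functional. If $\|v\|>\|w\|$, then $|\phi(v)|>|\phi(w)|$ with probability at least $1/2$, by rescaling $w$ and symmetry. So an exceptional point for $A$ is exceptional for $\phi\circ A$ with probability at least $1/2$. Fubini's theorem finishes the proof. ∎

### B.2 High-order tangencies

Let $1\le r\le s$ be an integer and let $\sigma,u\in\mathbb R$. We call $p$ and $q$ *$(r,\sigma,u)$-tangent at $x$* if $f=q-p$ satisfies
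$$
e^{-u-1}\le\|f\|_{x,\sigma}\le e^{-u},\qquad\max_{k\le2r-2}e^{-k\sigma}|f^{(k)}(x)|<e^{-3s}\|f\|_{x,\sigma}.
$$

**Lemma B.2 (Tangency lemma).** *There is an integer $C_0$ with the following property. Fix $(r,\sigma,u)$ and a set of $M$ real polynomials of degree at most $s$. Each member $p$ can be assigned a set $E_p\subset\mathbb R$ of measure at most*
$$
e^{-\sigma}(s^sM)^{C_0/r}
$$
*so that $x\in E_p\cup E_q$ whenever $p$ and $q$ are $(r,\sigma,u)$-tangent at $x$.*

*Proof.* Put
$$
D=\lceil(2M)^{1/r}\rceil,\qquad\rho=s^{-10s}D^{-2},\qquad K=(s^{-10s}\rho)^{1/r}\le s^{-20}.
$$
Rescale the variable and multiply all polynomials by one constant, so that $\sigma=0$ and $e^{-u}=\rho$. Undoing the rescaling multiplies measures by $e^{-\sigma}$.

*Step 1: an auxiliary polynomial.* Write $Jp=(p,p',\dots,p^{(r-1)})$. Consider polynomials $Q(x,y_0,\dots,y_{r-1})$ of degree at most $rDs$ in $x$ and at most $D$ in each $y_j$. They form a space of dimension at least $2M(rDs+1)$. Requiring $Q(x,Jp(x))\equiv0$ for all $p$ imposes at most $M(2rDs+1)$ linear conditions. Fix a nonzero solution $Q$.

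Let $\mathcal V$ be the space of complex polynomials in $y$ of degree at most $D$ in each variable, with the monomials orthonormal. The operators $\partial_j=\partial/\partial y_j$ have norm at most $D$ on $\mathcal V$. Define
$$
A_p(x):=Q(x,Jp(x)+\cdot\,)\in\mathcal V.
$$
This is a nonzero polynomial in $x$ of degree at most $2rDs$. It has no constant term in $y$, so
$$
\sum_{j<r}\|\partial_jA_p(x)\|^2\ge\|A_p(x)\|^2.\tag{B.3}
$$

For each $2s$-th root of unity $\omega$, put $A_{p,\omega}=\sum_{j<r}\omega^j\partial_jA_p$. Let $E_p$ consist of the real zeros of $A_p$ and the exceptional sets of Lemma B.1 for $A_p$ and all the $A_{p,\omega}$. Since $r\le s$, its measure is at most
$$
4(2s+1)(2rDs)^2/K\le(s^sM)^{C_0/r}.
$$

*Step 2: linearization.* Let $x\notin E_p\cup E_q$ and $f=q-p$, and suppose $\rho/e\le\|f\|_{x,0}\le\rho$. Write
$$
f_k=f^{(k)}(x),\qquad a=\|A_p(x)\|>0,\qquad\gamma^2=\sum_{j<r}\|\partial_jA_p(x)\|^2.
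$$
Put $\mathcal D(z)=\sum_{j<r}f^{(j)}(z)\partial_j$. Taylor's formula in $y$ gives $A_q(z)=e^{\mathcal D(z)}A_p(z)$.

On the disk $|z-x|\le1$, slow variation gives $\|A_p(z)\|\le ea$, and (B.1) gives $\|\mathcal D(z)\|\le esD\rho\le1$. Thus $F(z):=\mathcal D(z)A_p(z)$ satisfies
$$
\|A_q(z)-A_p(z)-F(z)\|\le21s^2D^2\rho^2a
$$
on this disk. Also $\|A_q(x)\|\le ea$. Cauchy's estimate and the slow variation of $A_p$ and $A_q$ yield
$$
\|F^{(m)}(x)\|\le(4K^r+21\,s!\,s^2D^2\rho^2)\,a\qquad(r\le m\le s).\tag{B.4}
$$

*Step 3: freezing the coefficients.* Set $f_k=0$ for $k\notin[0,s]$. For $-r<m\le s$, define
$$
v_{i,m}=\sum_{j<r}f_{m+j}\,\partial_jA_p^{(i)}(x),\qquad\Sigma^2=\sum_m\|v_{0,m}\|^2.
$$
There are at most $2s$ consecutive indices $m$, and
$$
\sum_mv_{i,m}\omega^{-m}=\Big(\sum_kf_k\omega^{-k}\Big)A_{p,\omega}^{(i)}(x).
$$
Parseval's identity on the $2s$-th roots of unity, together with slow variation, gives $\sum_m\|v_{i,m}\|^2\le K^{2i}\Sigma^2$. By Leibniz's rule, $F^{(m)}(x)=\sum_{i\le m}\binom mi v_{i,m-i}$. Hence, for $0\le m\le s$,
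$$
\|F^{(m)}(x)-v_{0,m}\|\le((1+K)^s-1)\Sigma\le2sK\Sigma.\tag{B.5}
$$

In each coordinate of $\mathcal V$, the sequence $(v_{0,m})_m$ is the convolution of $(f_k)_k$ with the reversal of $(\partial_jA_p(x))_j$. Applying (B.2) in each coordinate, and then (B.3), gives
$$
\Sigma\ge4^{-s}\gamma\|f\|_{x,0}\ge4^{-s}\rho a/3.\tag{B.6}
$$

*Step 4: conclusion.* By (B.4)–(B.6), for $r\le m\le s$,
$$
\|v_{0,m}\|\le\big(2sK+3\cdot4^s(4+21\,s!\,s^2)s^{-10s}\big)\Sigma\le\Sigma/(2s).
$$
Some index satisfies $\|v_{0,m}\|\ge\Sigma/\sqrt{2s}$, so that index has $m\le r-1$. For it, Cauchy–Schwarz gives $\|v_{0,m}\|\le\sqrt r\,\gamma\max_{k\le2r-2}|f_k|$. By (B.6),
$$
\max_{k\le2r-2}|f_k|\ge\frac{4^{-s}}{2s}\|f\|_{x,0}\ge e^{-3s}\|f\|_{x,0}.
$$
So $p$ and $q$ are not tangent at $x$. ∎

**Lemma B.3 (Many tangencies).** *There is a constant $C_1\ge1$ with the following property. Fix $(r,\sigma,u)$, an integer $b\ge1$, and a set $\mathcal Q$ of $n$ real polynomials of degree at most $s$. There are sets $Z(x)\subset\mathcal Q$ such that each $p\notin Z(x)$ is tangent at $x$ to fewer than $b$ members of $\mathcal Q\setminus Z(x)$, and*
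$$
\int_{\mathbb R}|Z(x)|\,dx\le n\,e^{-\sigma}\big(s^s(1+n/b)\big)^{C_1/r}.
$$

*Proof.* In the graph of tangencies at $x$, choose by a fixed rule a maximal subgraph with all degrees at most $b$. Let $Z(x)$ be its set of vertices of degree $b$. By maximality, the subgraph contains every edge with both ends outside $Z(x)$. This proves the first assertion.

Retain each polynomial independently with probability $\vartheta=1/(4b)$, and let $X$ be the number retained. The subgraph has at least $b|Z(x)|/2$ edges. Each survives as an isolated edge of the retained subgraph with probability at least $\vartheta^2/2$. These edges form a matching of expected size at least $\vartheta|Z(x)|/16$.

Apply Lemma B.2 to the retained family, which does not depend on $x$. Every edge of the matching has an end $p$ with $x\in E_p$. Therefore
$$
\frac{\vartheta}{16}\int|Z(x)|\,dx\le e^{-\sigma}s^{C_0s/r}\,\mathbb E X^{1+C_0/r}.
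$$
If $X'\sim\operatorname{Bin}(n-1,\vartheta)$, then
$$
\mathbb EX^{1+C_0/r}=n\vartheta\,\mathbb E(1+X')^{C_0/r}\le n\vartheta\,(C_0+n\vartheta)^{C_0/r}.
$$
Here we used Jensen's inequality and the binomial moment bound $\mathbb E(1+X')^{C_0}\le(C_0+n\vartheta)^{C_0}$. Since $s^{s/r}\ge2$, the remaining constants can be absorbed into $C_1$. ∎

### B.3 Proof of the projection theorem

We first show that a very small value forces a tangency over a long range of scales.

**Lemma B.4 (Choice of scales).** *Let $\beta\ge100s$ and $2\beta\sqrt s\le t\le R^2/4$. Suppose $f=q-p$ has degree at most $s$ and satisfies*
$$
1\le\|f\|_{x,0}\le e^{R^2/4},\qquad|f(x)|\le2e^{-t}.
$$
*Then there are integers $r,\sigma_0,\sigma,u,w$ with*
$$
1\le r\le s,\quad0\le\sigma_0\le\sigma\le R^2,\quad|u|\le R^2,\quad\beta\le w\le R^2,\quad r(\sigma-\sigma_0)\ge\frac w{200},\tag{B.7}
$$
*such that $\|f\|_{x,\sigma_0}\le e^{-(t-w)}$ and $p,q$ are $(r,\sigma,u)$-tangent at $x$.*

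*Proof.* The function $\tau(\sigma)=-\log\|f\|_{x,\sigma}$ is concave and piecewise linear, with slopes in $\{0,\dots,s\}$. It has $\tau(0)\le0$ and tends to $-\log|f(x)|>t-1$. Let $\sigma_*$ be the first point where it equals $t-1$. Its slope on $[0,\sigma_*]$ is at least $1$, so $\sigma_*\le R^2/2$.

For $0\le j\le J:=\lfloor\log_2s\rfloor$, let $I_j\subset[0,\sigma_*]$ be the interval on which the slope lies in $[2^j,2^{j+1})$. These intervals are ordered from right to left. Let $h_j$ be the increase of $\tau$ on $I_j$, and put $w_j=\beta+h_0+\dots+h_j$. Then $t\le w_J\le3R^2/4$.

If $h_j\le w_j/4$ for every $j$, then $w_J\le\beta(4/3)^{J+1}<2\beta\sqrt s\le t$, a contradiction. So fix $j$ with $h_j>w_j/4$. Write $k=2^j$ and $I_j=[y,y+\lambda]$. Then $k\lambda>w_j/8\ge12.5s$, and in particular $\lambda>12$. Set
$$
r=\lceil k/4\rceil,\quad\sigma_0=\lceil y\rceil,\quad\sigma=\lfloor y+\lambda/2\rfloor,\quad u=\lfloor\tau(\sigma)\rfloor,\quad w=\lceil w_j\rceil.
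$$
We have $r(\sigma-\sigma_0)\ge k\lambda/16\ge w/200$, so (B.7) holds. Also
$$
\tau(\sigma_0)\ge\tau(y)=t-1-(w_j-\beta)\ge t-w.
$$
Finally, if $i\le2r-2$, then $i\le k/2$, and
$$
i\sigma-\log|f^{(i)}(x)|\ge\tau(y+\lambda)-i(y+\lambda-\sigma)\ge\tau(\sigma)+\frac{k\lambda}4>\tau(\sigma)+3s.
$$
This is the required tangency. ∎

*Proof of Theorem 3.3.* We may assume $N>R^{21}$. Multiply all polynomials by $e$. By (B.1) and Markov's inequality for derivatives of polynomials, if $R_0$ is large, then
$$
1\le\|p-q\|_{x,0}\le(2s^2)^se^{R+1}\le e^{R^2/4}\qquad(x\in[0,1],\ p\ne q).
$$
With a large absolute constant $C_2$, fixed below, put
$$
\eta=R^{-20},\quad\alpha=\frac1{600C_1},\quad\beta=C_2s\log R,\quad t_*=\lceil2\beta\sqrt s\rceil,\quad n_t=Ne^{-\alpha(t-t_*)}.
$$
Let $t^*$ be the largest integer with $\eta n_{t^*}\ge1$. For large $R_0$,
$$
t_*\le t^*\le t_*+\alpha^{-1}\log N\le R^2/4.
$$

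For an integer $t$, call $p$ *$t$-heavy at $x$* if more than $n_t$ members $q\in\mathcal P$ satisfy $|q(x)-p(x)|\le e^{-t}$. Nothing is $t$-heavy for $t\le t_*$.

**Claim.** *Let $t_*<t\le t^*$, and choose $(p,x)$ uniformly from $\mathcal P\times[0,1]$. The probability that $p$ is $t$-heavy at $x$, but not $t'$-heavy there for any $t'<t$, is at most $2R^{-8}$.*

Put $b=\lfloor\eta n_t\rfloor\ge\eta n_t/2$. We prove the claim in three steps.

*Step 1: local families.* Fix a tuple satisfying (B.7), of which there are at most $R^{10}$, and put $t_0=t-w$. Partition $[0,1]$ into at most $2e^{\sigma_0}$ intervals $I$ of length at most $e^{-\sigma_0}$. Choose a point $x_I$ in each. Identify a polynomial $p$ with the vector
$$
\big(e^{-k\sigma_0}p^{(k)}(x_I)\big)_{0\le k\le s}\in\mathbb R^{s+1}.
$$
Let $\mathcal P_I$ consist of the polynomials that fail to be $t_0$-heavy at some point of $I$. By (B.1), two polynomials in a cube of side $e^{-t_0-1}$ differ by at most $e^{-t_0}$ throughout $I$. Such a cube therefore contains at most $n_{t_0}$ members of $\mathcal P_I$.

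Take $s+2$ grids of cubes of side $3(s+2)e^{-t_0}$, shifted by successive multiples of $3e^{-t_0}(1,\dots,1)$. Two points at sup-distance at most $e^{1-t_0}$ share a cube in some grid, because each coordinate separates them in at most one grid.

Call the members of $\mathcal P_I$ in one such cube a *local family*. Subdividing the cube shows that a local family has size $n\le(9(s+2))^{s+1}n_{t_0}$. Hence, for an absolute constant $C'$,
$$
\log\big(s^s(1+n/b)\big)\le\alpha w+C's\log R.
$$

*Step 2: removing tangencies.* Take $C_2=600\max\{C_1C',20\}$, and apply Lemma B.3 to each local family. By (B.7),
$$
\int_I|Z(x)|\,dx\le ne^{-\sigma_0}\exp\Big(-\frac w{200r}+\frac w{300r}\Big)\le\eta\,ne^{-\sigma_0}.
$$
Let $Z^*(x)$ be the union of the sets $Z(x)$ over all tuples and all local families whose interval contains $x$. Summing over cubes, grids, intervals and tuples gives
$$
\int_0^1|Z^*(x)|\,dx\le2(s+2)R^{10}\eta N\le R^{-8}N.\tag{B.8}
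$$

*Step 3: counting.* Fix $x$. Let $\mathcal G$ consist of the polynomials outside $Z^*(x)$ that are not $t'$-heavy at $x$ for any $t'<t$.

Suppose distinct $p,q\in\mathcal G$ satisfy $|p(x)-q(x)|\le2e^{-t}$. Lemma B.4 supplies a tuple for which they are tangent at $x$. Both lie in the corresponding $\mathcal P_I$, and $\|p-q\|_{x_I,\sigma_0}\le e^{1-t_0}$ by (B.1). So they belong to a common local family. It follows that each $p\in\mathcal G$ has at most $R^{12}b$ such neighbors in $\mathcal G$, counting itself.

Consequently, for every $q\in\mathcal P$, at most $R^{12}b$ members $p\in\mathcal G$ satisfy $|p(x)-q(x)|\le e^{-t}$. Counting these pairs shows that $\mathcal G$ has at most $NR^{12}b/n_t\le R^{-8}N$ members that are $t$-heavy. Together with (B.8), this proves the claim.

Summing over $t$, the probability that $p$ is $t^*$-heavy at $x$ is at most $2R^{-6}$. So, outside a set of measure at most $4R^{-6}\le R^{-5}$, at least $N/2$ polynomials are not $t^*$-heavy. Since $n_{t^*}\le2R^{20}$, a greedy choice among their values gives $NR^{-21}$ points that are $e^{-t^*}$-separated. The upper bound on $t^*$ gives the stated separation. ∎

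### B.4 Growth of words in two random elements

Put
$$
a=g_1g_2,\qquad b=g_2,\qquad a'=bab^{-1}=g_2g_1.
$$
Then $(a,b)$ is again a Haar pair. Fix a maximal torus $\mathbb T$ with Lie algebra $\mathfrak t$. Density and covering numbers are unchanged by simultaneous conjugation. By Weyl's integration formula, it therefore suffices to treat almost every $(a,b)\in\mathbb T\times G$.

**Lemma B.5 (Density).** *Almost surely, the semigroup generated by $a$ and $a'$ is dense in $G$.*

*Proof.* Its closure is a closed subsemigroup of a compact group, hence a subgroup. Almost surely it contains $\mathbb T$ and $b\mathbb Tb^{-1}$. Its Lie algebra is then a sum of $\mathfrak t$ and root planes, which leaves finitely many possibilities. For each proper possibility $\mathfrak h$, the condition $\operatorname{Ad}(b)\mathfrak t\subset\mathfrak h$ defines a proper analytic subset of $G$, because the conjugates of $\mathfrak t$ cover $\mathfrak g$. Such a subset is null. ∎

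For the rest of this subsection, assume that $\mathfrak g$ is simple. Then $G$ acts irreducibly and unitarily on $V=\mathfrak g_{\mathbb C}$, and we write $gv$ for $\operatorname{Ad}(g)v$. Choose a homomorphism $\lambda$ from the unit circle to $\mathbb T$ on which no root is trivial. For some integer $m_0\ge1$,
$$
\operatorname{Ad}\lambda(\zeta)=\sum_{|j|\le m_0}\zeta^jP_j,\qquad P_{\pm m_0}=v_\pm v_\pm^*,\tag{B.9}
$$
where $v_+$ and $v_-$ are unit highest and lowest root vectors.

**Lemma B.6 (Blocks).** *For almost every $(a,b)\in\mathbb T\times G$ and all large $t$, there is a set $H$ of $\lceil2^{t/2}\rceil$ elements, each a product of at most $4t$ factors $a,a'$, such that*
$$
\|hbv_+\wedge h'bv_+\|\ge e^{-17m_0t^2},\qquad|v_+^*hbv_+|\ge1/d\tag{B.10}
$$
*for all distinct $h,h'\in H$.*

*Proof.* Generate $b$ as $b_1\lambda(\zeta)b_2$, with $b_1,b_2,\zeta$ independent and uniform. For $\iota\in\{1,2\}^t$, put
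$$
h_\iota=a^{\iota_1}a'a^{\iota_2}a'\cdots a'a^{\iota_t}.
$$
By (B.9), $h_\iota bv_+$ is a Laurent polynomial in $\zeta$ with exponents of modulus at most $(2t-1)m_0$. Its top coefficient is
$$
a^{\iota_1}b_1v_+\cdot(v_+^*b_2v_+)\prod_{i=2}^t(v_+^*b_2ab_2^{-1}v_-)(v_-^*b_1^{-1}a^{\iota_i}b_1v_+).
$$

The four possible scalar factors, and the bivector $\Omega=ab_1v_+\wedge a^2b_1v_+$, are analytic functions of $(a,b_1,b_2)$. None vanishes identically. Indeed, $V$ is irreducible, and every element of $G$ is conjugate to an element of $\mathbb T$ and to the square of one. So almost surely all five have norm at least some $\vartheta\in(0,1]$. Fix such $(a,b_1,b_2)$.

For $\iota\ne\iota'$, deleting their common prefix does not change $\|h_\iota bv_+\wedge h_{\iota'}bv_+\|$. After this deletion, take the component of the wedge along $\Omega$. It is a power of $\zeta$ times a polynomial of degree at most $8m_0t$, whose leading coefficient has modulus at least $\vartheta^{4t}$.

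Exclude all $\zeta$ within $8^{-t}$ of a root of any of these polynomials, of which there are at most $4^t$. The excluded set has measure $\mathcal O(t2^{-t})$. Elsewhere, every wedge has norm at least $\vartheta^{4t}8^{-8m_0t^2}$. Borel–Cantelli gives the first inequality in (B.10) for all large $t$.

For the second, Schur orthogonality gives $\int|v_+^*gv|^2dg=1/d$ for every unit vector $v$. By Lemma B.5 and compactness, there is a finite set $\mathcal F$ of products of $a,a'$ such that $\max_{f\in\mathcal F}|v_+^*fv|\ge1/d$ for all unit $v$. One $f$ works for at least $2^t/|\mathcal F|$ of the vectors $h_\iota bv_+$. Choose $H$ among the corresponding elements $fh_\iota$. ∎

**Proposition B.7 (Growth).** *Suppose $\mathfrak g$ is simple. There are $c,C>0$, depending only on $G$, such that for almost every pair and all sufficiently small $\rho$,*
$$
\mathcal N(\mathcal W_{C\log(1/\rho)},\rho)\ge\rho^{-c}.
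$$

*Proof.* Let $\mathcal E_t\subset\mathbb T\times G$ be the event that a set $H$ as in Lemma B.6 exists. Replacing $b$ by $b\lambda(\zeta)$ fixes $a$ and $a'$, and changes $bv_+$ only by a phase. So it preserves both $\mathcal E_t$ and the set $H$.

Fix $(a,b)\in\mathcal E_t$, and let $N=|H|^t$. For $\mathbf h\in H^t$, define
$$
W_{\mathbf h}(\zeta)=h_1b\lambda(\zeta)\,h_2b\lambda(\zeta)\cdots h_tb\lambda(\zeta),\qquad F_{\mathbf h}(\zeta)=W_{\mathbf h}(\zeta)v_+.
$$
The element $W_{\mathbf h}(\zeta)$ is a word of depth at most $9t^2$ in the pair $(g_1,g_2)$ corresponding to $(a,b\lambda(\zeta))$. The Laurent polynomial $F_{\mathbf h}$ has exponents of modulus at most $m_0t$, and top coefficient
$$
h_1bv_+\prod_{i=2}^tv_+^*h_ibv_+.
$$

If $\mathbf h\ne\mathbf h'$, delete their common prefix, which acts unitarily when $|\zeta|=1$. By (B.10), the top coefficients of the remaining expressions differ by at least $d^{-t}e^{-17m_0t^2}$. A coefficient is bounded by the maximum on the circle, so
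$$
\max_{|\zeta|=1}\|F_{\mathbf h}-F_{\mathbf h'}\|\ge e^{-Ct^2}.
$$
The same holds on each quarter circle, since Lagrange interpolation at equally spaced points of that arc loses only a factor $C^t$.

Parametrize a quarter circle by $\zeta(x)=\zeta_0(1+ix)/(1-ix)$, with $x\in[0,1]$ and $\zeta_0^4=1$. Then $(1+x^2)^{m_0t}F_{\mathbf h}(\zeta(x))$ is a polynomial of degree at most $s=2m_0t$. Given at most $N^2$ vectors $v$, a random real linear functional $\phi$ of norm one satisfies $|\phi(v)|\ge cN^{-2}\|v\|$ for all of them with positive probability. We may thus choose $\phi$ so that the real polynomials
$$
p_{\mathbf h}(x)=(1+x^2)^{m_0t}\phi\big(F_{\mathbf h}(\zeta(x))\big)
$$
have pairwise sup-distances on $[0,1]$ between $e^{-Ct^2}$ and $2^{m_0t+1}$.

Rescale them and apply Theorem 3.3 with $R=C't^2$. Both $\log N$ and $s^{3/2}\log R$ are $\mathcal O(t^2)$. Moreover,
$$
|p_{\mathbf h}(x)-p_{\mathbf h'}(x)|\le C\,2^{m_0t}\operatorname{dist}\big(W_{\mathbf h}(\zeta(x)),W_{\mathbf h'}(\zeta(x))\big).
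$$
So, for large $t$ and all $\zeta$ outside a set of measure $\mathcal O(t^{-10})$,
$$
\mathcal W_{9t^2}\text{ contains }2^{t^2/3}\text{ points that are }e^{-Ct^2}\text{-separated}.\tag{B.11}
$$
All constants here depend only on $G$.

The pair $(a,b\lambda(\zeta))$ has the same law as $(a,b)$. By Fubini's theorem, the probability that $\mathcal E_t$ holds and (B.11) fails is $\mathcal O(t^{-10})$. By Borel–Cantelli and Lemma B.6, almost surely (B.11) holds for all large $t$. Finally, take the largest $t$ with $e^{-Ct^2}>2\rho$. ∎

### B.5 Proof of the main theorem

We return to semisimple $G$ and use the following product theorem. Its simple case is due to de Saxcé (2015).

**Theorem B.8 (He and de Saxcé, 2021).** *There is an open neighborhood $U$ of the identity with the following property. For every $\kappa>0$ there is $\gamma>0$ such that, for all sufficiently small $\xi$, if $A\subset U$ satisfies*

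1. *$\mathcal N(A,\xi)\le\xi^{-d+\kappa}$;*
2. *$\mathcal N(\varphi(A),\rho)\ge\xi^\gamma\rho^{-\kappa}$ for all $\rho\ge\xi$ and every projection $\varphi$ of $G$ onto a simple factor;*
3. *$A$ is not contained in the $\xi^\gamma$-neighborhood of any proper closed connected subgroup;*

*then $\mathcal N(AAA,\xi)\ge\xi^{-\gamma}\mathcal N(A,\xi)$.*

*Proof of Theorem 3.2.* Fix a pair for which Lemma B.5 holds and Proposition B.7 holds in every simple quotient. Almost every pair qualifies. Choose $\kappa\le1/8$ below all the resulting exponents $c$. How small $\xi$ must be may depend on the pair, but the constants $C$ below do not.

*Step 1: nearly full dimension.* Put $A_k=\mathcal W_k\cap U$. By density, there is a finite set $\mathcal F$ of words, of depth at most some $k_1$, with $G=\bigcup_{f\in\mathcal F}f^{-1}U$. Hence
$$
\mathcal N(A_{k+k_1},\rho)\ge|\mathcal F|^{-1}\mathcal N(\mathcal W_k,\rho),
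$$
and the same holds in each quotient. Thus condition 2 holds for $A_k$ when $k\ge C\log(1/\xi)$ and $\xi$ is small.

By Dynkin's classification, $G$ has finitely many conjugacy classes of maximal proper closed connected subgroups. By compactness, there is then $\rho_0>0$ such that $U$ lies in the $\rho_0$-neighborhood of none of them. For large $k$, the set $A_k$ is $\rho_0/2$-dense in $U$. So condition 3 also holds for small $\xi$.

As long as condition 1 holds, we obtain
$$
\mathcal N(A_{4k},\xi)\ge|\mathcal F|^{-1}\mathcal N(A_kA_kA_k,\xi)\ge\xi^{-\gamma/2}\mathcal N(A_k,\xi).
$$
Condition 1 must therefore fail after at most $\lceil2d/\gamma\rceil$ repetitions. For all small $\xi$, this gives
$$
\mathcal N(\mathcal W_{C\log(1/\xi)},\xi)\ge\xi^{-d+1/8}.\tag{B.12}
$$

*Step 2: Fourier decay in one band.* We use the standard estimates, for $\Lambda\ge1$,
$$
d_\pi\ge c|\pi|,\qquad\sum_{|\pi|\le\Lambda}d_\pi^2\le C\Lambda^d,\qquad\|\pi(g)-\pi(h)\|_{\rm op}\le|\pi|\operatorname{dist}(g,h).\tag{B.13}
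$$
The first follows from Weyl's dimension formula and semisimplicity. The second is Weyl's law.

By (B.12), the words of depth $C\log(1/\xi)$ contain a $2\xi$-separated set of size at least $c\xi^{-d+1/8}$. Let $\nu_\xi$ be uniform on it. Convolving $\nu_\xi$ with the normalized indicator of the $\xi$-ball gives a density of squared $L^2$ norm at most $C\xi^{-1/8}$. Plancherel's formula and (B.13) yield
$$
\|\pi(\nu_\xi)\|_{\rm op}\le|\pi|\xi+C\xi^{-1/16}|\pi|^{-1/2}.
$$
For small $\xi$ and $\xi^{-1/4}\le|\pi|\le\xi^{-1/2}$, the right side is at most $|\pi|^{-1/5}$.

*Step 3: covering.* Put $\xi_j=2^{-2^j}$. Fix a large $j_0$ and let $\Lambda_0=\xi_{j_0}^{-1/4}$. The bands of Step 2 with $j\ge j_0$ cover $[\Lambda_0,\infty)$. By density, there is a finitely supported probability measure $\nu'$ on words with
$$
\sum_{0<|\pi|<\Lambda_0}d_\pi^2\|\pi(\nu')\|_{\rm op}\le1/4.
$$
For small $\rho$, let $J$ be the least integer with $\xi_J^{-1/2}\ge\rho^{-2}$, and set
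$$
\nu=\nu'*\nu_{\xi_{j_0}}^{*10d}*\dots*\nu_{\xi_J}^{*10d}.
$$
The depths form a geometric series. So $\nu$ is supported on words of depth at most $C_G\log(1/\rho)$ plus a constant depending on the pair. Also $\|\pi(\nu)\|_{\rm op}\le|\pi|^{-2d}$ for $\Lambda_0\le|\pi|\le\rho^{-2}$.

Let $\psi$ be a smooth probability density supported in the $\rho$-ball, obtained by rescaling a fixed bump function. Applying the Laplacian $2d$ times gives $\|\pi(\psi)\|_{\rm op}\le C(\rho|\pi|)^{-4d}$. This is at most $C|\pi|^{-2d}$ when $|\pi|\ge\rho^{-2}$. Fourier inversion and (B.13) now give
$$
\|\nu*\psi-1\|_\infty\le\frac14+C\sum_{|\pi|\ge\Lambda_0}d_\pi^2|\pi|^{-2d}\le\frac12,
$$
provided $j_0$ was chosen large enough. Thus $\nu*\psi$ is positive everywhere, and the support of $\nu$ is a $\rho$-net. Enlarging $k_0$ handles the remaining $\rho\le1$. ∎

### B.6 Group averaging and gradient descent

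The set $S$ in Algorithm 1 is a $\rho$-net, and $|S|\le C\rho^{-d}$ by volume. Each Voronoi cell lies within distance $\rho$ of its center. So every Lipschitz map $\Phi$ from $G$ to a finite-dimensional normed space satisfies
$$
\Big\|\int\Phi\,d\mu-\int\Phi\,dg\Big\|\le\rho\operatorname{Lip}(\Phi).\tag{B.14}
$$

*Proof of Proposition 3.4.* The depth bound is Theorem 3.2. By (B.13) and (B.14), $\|\pi(\mu)\|_{\rm op}\le\epsilon/2$ for $0<|\pi|\le\Lambda$. The matrices $\pi(h_j)-\pi(\mu)$ are centered, have norm at most $2$, and have variance at most $1$. The matrix Bernstein inequality (Tropp, 2012) gives
$$
\mathbb P\Big(\Big\|\frac1m\sum_j\pi(h_j)-\pi(\mu)\Big\|_{\rm op}>\frac\epsilon2\Big)\le2d_\pi e^{-m\epsilon^2/16}.
$$
Sum over $\pi$ using (B.13). ∎

*Proof of Theorem 3.5.* Applying (B.14) to $\Phi(g)=\nabla r_g(\theta)$ bounds the gradient error by $B\rho=\epsilon/2$ for every $\theta$. The objective $\mathcal R_n^\mu$ is $L$-smooth and has initial gap at most $\Delta$. Each step decreases it by at least $\|\nabla\mathcal R_n^\mu(\theta_t)\|^2/(2L)$. Hence
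$$
\|\nabla\mathcal R_n^\mu(\widehat\theta)\|\le\sqrt{2L\Delta/T}\le\epsilon/2.
$$
The triangle inequality gives stationarity, and Theorem 3.2 gives the depth. ∎

### B.7 Lower bounds

*Proof of Proposition 3.6.* Let $S$ be the support of $\mu$. Take $\mathcal X=G$, one sample at the identity, and
$$
r_g(\theta)=\theta^2/2+B\theta\operatorname{dist}(g,S),\qquad\theta\in\mathbb R.
$$
Assumption 3.1 holds, and the gradient error equals $B\int\operatorname{dist}(g,S)\,dg$. By volume, this is at least $cB|S|^{-1/d}$. Together with $|\mathcal W_k|<2^{k+1}$, this gives the size and depth bounds. Powers of one element lie in a maximal torus, and the mean distance to a maximal torus is a positive constant. This proves part 1.

A compact connected Lie group that is not semisimple maps onto the circle by a Lipschitz homomorphism. The image of $\mathcal W_k$ has at most $(k+1)^2$ points, while the image of a $\rho$-net has at least $c/\rho$. This proves part 2. ∎
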